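# Gradient Play in $\alpha$-Potential Games: A Short Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $\alpha$-potential game, a single function tracks the incentives of all players up to an error $\alpha$. Rokade, Jain, Parise, Krishnamurthy and Tardos proved that, in such games with interval action sets, simultaneous gradient play with a threshold on the gradient eventually stays in the set of $2\alpha$-Nash equilibria. Their proof divides each action set into five regions and uses three bounds on the step size. This paper gives a two-step proof that needs neither the regions nor a bound on the gradients. The proof works for all step sizes below $1/L$, where $L$ is the smoothness constant of the $\alpha$-potential function, and this threshold cannot be raised. The same estimate shows that play stops after an explicit number of iterations.

## 1 Introduction

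In gradient play, all players repeatedly adjust their actions in the direction that increases their own utility. When the game has a potential function [8], this is gradient ascent on one objective. Games on asymmetric networks generally have only an approximate potential, called an $\alpha$-potential function. The main convergence theorem of Rokade et al. [12, Theorem 2] shows that this is enough. If players ignore small gradients, then from some time on every iterate is a $2\alpha$-Nash equilibrium.

The difficulty is that projection onto the action set can make a step arbitrarily short. The proof in [12] handles this with a boundary layer in each action set. As a result, (i) progress is estimated separately on five iteration-dependent regions, and a second case analysis gives the equilibrium property, and (ii) the admissible step size is at most of order $\alpha^2$. Both costs disappear if every term is compared with one quantity, the *linearized gain* of a player: the product of the player's gradient and the step actually taken.

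**Contributions:**

1. We give a short, self-contained proof of [12, Theorem 2] in a stronger form (Theorem 1), and recover the original statement in full (Corollary 1). The whole argument is in Appendix A.
2. We show that the iterates become constant within an explicit number of iterations (Proposition 1).
3. We show that the step-size threshold $1/L$ cannot be increased (Example 1), and compute it for linear-quadratic (LQ) network games (Section 3).

**Related works:** The closest work is [12], from which we take the model, the algorithm and the statement to be proved. We also keep its overall plan: smoothness makes the potential increase, and concavity turns gradient information into an equilibrium guarantee. What we replace is the analysis that connects these two facts. The companion result on best responses [12, Theorem 1] is already immediate, since each update there raises a utility by more than $\alpha+\epsilon$ and hence the potential by more than $\epsilon$.

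Our proof borrows two ideas from *smooth optimization*. Measuring a projected step by its inner product with the gradient is classical, and underlies the Armijo rule along the projection arc (see [2]). Gradient methods are also known to tolerate errors that are a fixed fraction of the gradient [10]. In particular, Polyak, Kuruzov and Stonyakin [11] stop unconstrained inexact gradient descent when the gradient is comparable to its error, and bound both the number of iterations and the distance travelled. We apply these ideas to one player at a time. On an interval, the linearized gain then also controls the player's incentive to deviate.

The framework of *near/$\alpha$-potential games* comes from [3, 6, 7], and the computation of the best $\alpha$ within a class of potentials is studied in [5]. Gradient-type dynamics without a threshold have been analyzed for finite near-potential games [1], Markov $\alpha$-potential games [6], and LQ stochastic differential games [9]. These works concern other algorithms and other guarantees. We know of no earlier proof of [12, Theorem 2] besides the original one.

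**Organization:** Section 2 describes the setting and states the results. Section 3 applies them to LQ network games, and Section 4 concludes. The proofs are in the appendix.

**Notation:** We write $[N]:=\{1,\dots,N\}$, and $(b,\mathbf a_{-i})$ for the vector $\mathbf a$ with its $i$th entry replaced by $b$. The point of an interval $A$ nearest to $x$ is $\mathcal P_A[x]$. A function is $L$-smooth if its gradient is $L$-Lipschitz in the Euclidean norm.

## 2 Learning in $\alpha$-potential games

Each player $i\in[N]$ chooses an action $a_i\in\mathcal A_i$ and receives utility $u_i(\mathbf a)$, where $\mathbf a\in\mathcal A:=\prod_i\mathcal A_i$.

**Assumption 1.** (Interval actions) Each $\mathcal A_i\subseteq\mathbb R$ is a compact interval, and $a_\delta>0$ is the largest of their lengths. The derivatives $g_i:=\partial u_i/\partial a_i$ exist on $\mathcal A$.

**Assumption 2.** (Concavity) Each $u_i$ is concave in the player's own action $a_i$.

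**Definition 1.** ($\epsilon$-Nash equilibrium) A profile $\mathbf a\in\mathcal A$ is an $\epsilon$-Nash equilibrium if $u_i(b,\mathbf a_{-i})-u_i(\mathbf a)\le\epsilon$ for all $i\in[N]$ and $b\in\mathcal A_i$.

### 2.1 $\alpha$-potential function

A function $\phi:\mathcal A\to\mathbb R$ is an $\alpha$-potential function if, under every unilateral deviation, the change in $\phi$ is within $\alpha$ of the change in the deviator's utility. As in [12, Theorem 2], we assume the differential form of this property, which is inequality (4) of that paper.

**Assumption 3.** (Smooth $\alpha$-potential) For some $\alpha>0$ and $L>0$, there is an $L$-smooth function $\phi:\mathcal A\to\mathbb R$ with

$$
\left|\frac{\partial\phi}{\partial a_i}(\mathbf a)-g_i(\mathbf a)\right|\le c:=\frac{\alpha}{a_\delta}\qquad\text{for all } i\in[N],\ \mathbf a\in\mathcal A. \tag{1}
$$

### 2.2 Simultaneous gradient play algorithm

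The following is Algorithm 2 of [12].

> **Algorithm 1.** Gradient play with a threshold
>
> Choose $\mathbf a^0\in\mathcal A$ and step sizes $\eta_1,\dots,\eta_N>0$. For $k=0,1,2,\dots$, all players simultaneously set
>
> $$a_i^{k+1}=\begin{cases}\mathcal P_{\mathcal A_i}\big[a_i^k+\eta_i\,g_i(\mathbf a^k)\big]&\text{if }|g_i(\mathbf a^k)|>2c,\\ a_i^k&\text{otherwise.}\end{cases}$$

Let $\underline\eta:=\min_i\eta_i$, $\bar\eta:=\max_i\eta_i$ and $\Delta:=\max_{\mathcal A}\phi-\phi(\mathbf a^0)$. By compactness, $\Delta$ is finite.

**Theorem 1.** (Convergence of Algorithm 1) *Let Assumptions 1–3 hold and let $\bar\eta<1/L$. Then the number of indices $k$ for which $\mathbf a^k$ is not a $2\alpha$-Nash equilibrium is at most*

$$
\frac{\Delta}{(1-L\bar\eta)\min\{2\underline\eta c^2,\ \alpha\}}.
$$

The proof, in Appendix A, has two steps. First, every iteration raises $\phi$ by at least a fixed fraction of the total linearized gain. Second, a player who could improve by more than $2\alpha$ has a linearized gain bounded away from zero. The original theorem follows at once.

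**Corollary 1.** (Theorem 2 of [12]) *Let Assumptions 1–3 hold, and let $D>0$ satisfy $|g_i|\le D$ on $\mathcal A$ for all $i$. Put $\xi_1:=1/a_\delta$ and $\xi_2:=\min\{2\xi_1/L,\,1/D\}$, and suppose that*

$$
\bar\eta\le\min\left\{\frac1L,\ \frac{2\xi_1^2\alpha^2}{LD^2},\ \frac{L\xi_2^2\alpha^2}{2(\xi_1\alpha D+\xi_1^2\alpha^2)}\right\}. \tag{2}
$$

*Then there is a $\bar k$ such that $\mathbf a^k$ is a $2\alpha$-Nash equilibrium for every $k\ge\bar k$.*

Only the middle term of (2) is used. The further hypothesis $u_i\in\mathcal C^2(\mathbb R^N)$ of [12] is not needed.

These statements leave open whether the iterates keep moving inside the set of approximate equilibria. The next result, proved in Appendix B, shows that they do not.

**Proposition 1.** (Finite termination) *Let Assumptions 1 and 3 hold and let $\bar\eta<1/L$. Let $\ell$ be the minimum of $2c\underline\eta$ and the nonzero lengths of the intervals $\mathcal A_i$. Then $\mathbf a^k$ equals a fixed profile $\mathbf a^*$ for all*

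$$
k\ge N+\frac{2\Delta}{(1-L\bar\eta)\,c\,\ell}.
$$

*If Assumption 2 also holds, then $\mathbf a^*$ is a $2\alpha$-Nash equilibrium.*

**Example 1.** (Step sizes above $1/L$) Given $L>0$ and $\eta>1/L$, choose $c\in(0,L)$ with $\eta(L+c)\ge2$. Take two players with action sets $[-1,1]$ and step size $\eta$, and let

$$
u_1=u_2=-(L+c)a_1a_2,\qquad \phi=-La_1a_2,\qquad \alpha=2c.
$$

Assumptions 1–3 hold. At $\pm(1,1)$ both gradients equal $\mp(L+c)$, and $L+c>2c$. Hence play started at $(1,1)$ alternates between these two profiles forever. At each of them, a player who alone changes sign gains $2(L+c)>2\alpha$. Thus $1/L$ cannot be replaced by a larger threshold in Theorem 1 or Proposition 1.

## 3 Linear-quadratic (LQ) network games

Let $G\in\mathbb R^{N\times N}$ have zero diagonal. The utilities of the LQ network game and the $\alpha$-potential function used in [12] are

$$
u_i(\mathbf a)=-\tfrac12a_i^2+\beta_ia_i+\gamma a_i\sum_jG_{ij}a_j,\qquad
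\phi(\mathbf a)=-\tfrac12\|\mathbf a\|_2^2+\boldsymbol\beta^T\mathbf a+\tfrac\gamma2\,\mathbf a^TG\mathbf a.
$$

Each $u_i$ is concave in $a_i$, and $g_i-\partial\phi/\partial a_i=\frac\gamma2[(G-G^T)\mathbf a]_i$. Suppose that $\gamma(G-G^T)\ne0$, and let $\bar a:=\max_{\mathbf a\in\mathcal A}\|\mathbf a\|_\infty$. Then Assumption 3 holds with

$$
\alpha=\tfrac12\,\bar a\,a_\delta\,|\gamma|\,\|G-G^T\|_\infty,\qquad L=\big\|I-\tfrac\gamma2(G+G^T)\big\|_2 .
$$

This is the value of $\alpha$ in [12, Proposition 1]. The step sizes allowed by Theorem 1 depend only on the symmetric part of $\gamma G$, so they do not shrink as the network approaches symmetry.

**Example 2.** (Complete network with errors) Following [12, Example 1], let $\gamma=1$, $\mathcal A_i=[-1,1]$ and $|G_{ij}-1|\le N^{-2}$ for $i\ne j$. Take $\boldsymbol\beta=0$ and $G\ne G^T$. Row sums give $c\le1/N$, $D\ge N-1$ and $L<N+1$, while testing on the all-ones vector gives $L\ge N-3$. Condition (2) therefore forces $\bar\eta=O(N^{-5})$, whereas Theorem 1 allows $\bar\eta=1/(N+1)$.

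## 4 Conclusion

The convergence of thresholded gradient play rests on one quantity, the linearized gain. It bounds the error of the $\alpha$-potential and the second-order term, and it cannot be small for a player who can improve by more than $2\alpha$. This gives a short proof of the theorem of [12], together with larger step sizes and finite termination. The argument uses that actions are scalar, and an extension to vector actions would be a natural next step.

---

# APPENDIX

## A Proof of Theorem 1 and Corollary 1

**Key insight:** A step that is cut short by the projection ends at the best action for the linearized utility. However short the step is, its linearized gain is therefore at least the gain from any deviation. This is why no boundary layer is needed.

Fix $k$, and write $\mathbf a:=\mathbf a^k$, $\mathbf d:=\mathbf a^{k+1}-\mathbf a^k$ and $g_i:=g_i(\mathbf a^k)$. The linearized gain of player $i$ is $g_id_i$.

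**Step 1: The potential rises by a fraction of the linearized gain.** The step $d_i$ lies between $0$ and $\eta_ig_i$, and it vanishes unless $|g_i|>2c$. Hence

$$
d_i^2\le\bar\eta\,g_id_i\qquad\text{and}\qquad c|d_i|\le\tfrac12\,g_id_i. \tag{3}
$$

(The first bound is the usual projection inequality; compare [4].) In particular, every $g_id_i$ is nonnegative. Using $L$-smoothness, then (1), then (3),

$$
\begin{aligned}
\phi(\mathbf a^{k+1})-\phi(\mathbf a^k)
&=\int_0^1\nabla\phi(\mathbf a+t\mathbf d)^T\mathbf d\,dt
\ \ge\ \nabla\phi(\mathbf a)^T\mathbf d-\frac L2\|\mathbf d\|_2^2\\
&\ge\sum_{i=1}^N\Big(g_id_i-c|d_i|-\frac L2d_i^2\Big)
\ \ge\ \frac{1-L\bar\eta}{2}\sum_{i=1}^Ng_id_i.
\end{aligned}\tag{4}
$$

**Step 2: Away from equilibrium, some linearized gain is large.** Suppose that $\mathbf a$ is not a $2\alpha$-Nash equilibrium. By concavity, some player $i$ and action $b\in\mathcal A_i$ satisfy

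$$
2\alpha<u_i(b,\mathbf a_{-i})-u_i(\mathbf a)\le g_i\cdot(b-a_i). \tag{5}
$$

Since $|b-a_i|\le a_\delta$, we get $|g_i|>2c$, so player $i$ takes a projected gradient step. If $a_i+\eta_ig_i\in\mathcal A_i$, then $g_id_i=\eta_ig_i^2>4\underline\eta c^2$. Otherwise $a_i^{k+1}$ is the endpoint of $\mathcal A_i$ that maximizes $x\mapsto g_ix$, so $g_id_i\ge g_i\cdot(b-a_i)>2\alpha$.

By (4), $\phi$ never decreases along the iterates, and it increases by at least $(1-L\bar\eta)\min\{2\underline\eta c^2,\alpha\}$ whenever $\mathbf a^k$ is not a $2\alpha$-Nash equilibrium. Its total increase is at most $\Delta$. This proves Theorem 1. $\square$

**Proof of Corollary 1.** If every profile is a $2\alpha$-Nash equilibrium, there is nothing to prove. Otherwise (5) holds at some profile, so $D>2c$. Since $\xi_1\alpha=c$, the middle term of (2) gives $L\bar\eta\le2c^2/D^2<1/2$. By Theorem 1, only finitely many iterates fail to be $2\alpha$-Nash equilibria. $\square$

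## B Proof of Proposition 1

By (3), $g_id_i\ge2c|d_i|$. Summing (4) over $k$ therefore bounds the length of the trajectory:

$$
\sum_{k\ge0}\sum_{i=1}^N|a_i^{k+1}-a_i^k|\le\frac{\Delta}{(1-L\bar\eta)\,c}.
$$

Call a nonzero step of one player a *move*. Call it *long* if its length is at least $\ell$, and *short* otherwise. There are at most $M:=\Delta/((1-L\bar\eta)c\ell)$ long moves in total.

A move that is not cut by the projection has length $\eta_i|g_i|>2c\underline\eta\ge\ell$. Hence every short move ends at an endpoint of the player's interval. If two successive moves of one player were both short, the second would join the two endpoints and so have length at least $\ell$, a contradiction. Each player thus makes at most one more short move than long moves, and there are at most $N+2M$ moves altogether.

The update rule does not depend on $k$, so after the first iteration with no move the profile never changes. That iteration has index at most $N+2M$. Under Assumption 2, the final profile is a $2\alpha$-Nash equilibrium by Theorem 1, because it occurs infinitely often. $\square$
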